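# Exact Posterior Contraction Rates for a Stationary Directed Acyclic Graph in the Unrestricted Structural Equation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the error variances are known, a Gaussian structural equation model on a directed acyclic graph (DAG) is identifiable even among models with feedback. One may therefore ignore acyclicity in the prior and impose it afterwards by an immersion map. We ask how fast the DAG is then learned. For every DAG, all edge weights and all error spectra bounded above and below, we show that the distance from the true process is equivalent, in local coordinates, to a sum of powers. The exponents are powers of two, read off from path lengths in the graph. With $p$ series of length $T$, the minimax rate for detecting feedback is $T^{-1/2^p}$. For finite-dimensional spectral priors, we obtain the exact contraction rate under a diffuse prior and, up to logarithms, the exact posterior expected error under the horseshoe. The horseshoe restores the parametric rate only below an explicit number of edges. The least-squares immersion with a small LASSO penalty preserves the slow rates, whereas an immersion through the covariance matrix removes them.

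**Key words:** Feedback, Horseshoe prior, Immersion posterior, Singular model, Stationary DAG, Whittle likelihood.

## 1 Introduction

Linear structural equation models (SEMs) describe the contemporaneous causal relations in a multivariate time series by a weighted directed graph. With Gaussian errors, the graph cannot be recovered without further assumptions. A common remedy is to take the error variances to be equal or known. A DAG is then identifiable among DAGs (Peters and Bühlmann, 2014; Loh and Bühlmann, 2014). Within that class, Gao et al. (2022) found the optimal sample complexity, and Lungu et al. (2025) studied posterior concentration.

Less is known when the competing graphs may have cycles. Drton et al. (2023) gave conditions for generic identifiability of simple cyclic graphs with equal variances. Hütter and Rigollet (2019) observed that a general cyclic model with unit variances is not determined by observational data, and derived rates under interventions. Oh et al. (2026) obtained sample complexities for cyclic models with non-Gaussian errors.

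Roy, Roy and Ghosal (2025), henceforth RRG, proved that with known variances a DAG is identifiable among *all* coefficient matrices with zero diagonal. They put a horseshoe prior on this unrestricted model and move each posterior draw towards the DAGs by an immersion map, in the manner of Lin and Dunson (2014). The unrestricted model has $p(p-1)$ coefficients, while a covariance matrix has only $p(p+1)/2$ free entries. A DAG is thus an exceptional point of the model. This raises a question: how strongly is it identified, and what feature of the graph decides this?

The only quantitative statement we know is Lemma 2 of RRG. It asserts that the coefficients are a Hölder function of the precision matrix with exponent $1/2$, whatever the graph. We show that this fails already for three nodes, and we find the correct exponent for every graph. The contributions are as follows.

1. We give a normal form for the model at every DAG. It yields the exact Hölder exponent and the minimax rate for testing acyclicity.
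2. We determine the posterior contraction rate under diffuse priors and the posterior expected error under the horseshoe.
3. We show that the immersion analysed by RRG inherits the lower bounds, and we give another immersion that contracts at the parametric rate up to a logarithm.
4. We construct a well-conditioned chain of seven variables that $10^{40}$ observations cannot distinguish from a feedback system in which one causal effect has the opposite sign.

Several ideas come from earlier work. Comparing two SEMs through a nearly orthogonal matrix, one node at a time, is the method of RRG. Ghassami et al. (2020) used plane rotations to study equivalence of cyclic models. Distinct spectra are known to separate sources (Belouchrani et al., 1997). Exponents $2^{-k}$ from repeated square roots occur in the error bounds of Sturm (2000). Slow rates under singular information were studied by Rotnitzky et al. (2000). The general Bayesian theory is due to Watanabe (2009), with explicit calculations for latent trees by Drton et al. (2017). Our second immersion uses the score of Loh and Bühlmann (2014).

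Section 2 introduces the model and the graph invariants. Section 3 describes the likelihood, priors and immersions. Section 4 states the results, Section 5 gives examples, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2 The unrestricted model and the orders of a DAG

Let $p\ge2$, and let $Y_1,\dots,Y_T\in\mathbb R^p$ satisfy
$$Y_t-WY_t=D^{1/2}Z_t .$$
The components of $Z_t$ are independent, centered, stationary Gaussian series with unit variance. The positive diagonal matrix $D$ is known. Rescaling the variables preserves the graph, so we take $D=I$.

The matrix $W$ ranges over a compact set $\mathcal W$ of zero-diagonal matrices with $I-W$ invertible. We view $\mathcal W$ as a subset of $\mathbb R^N$, $N=p(p-1)$, and assume that $0$ is an interior point.

Let $\mu$ be the uniform probability on $[-\pi,\pi]$ and fix $b>1$. The spectral densities $f=(f_1,\dots,f_p)$ of $Z_t$ range over the set $\mathcal F$ of even functions with $\int f_j\,d\mu=1$ and $b^{-1}\le f_j\le b$. White noise corresponds to $f_j\equiv1$. The spectral matrix and covariance of $Y_t$ are
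$$\Lambda=(I-W)^{-1}\operatorname{Diag}(f)(I-W)^{-\mathrm T},\qquad \Sigma_W=(I-W)^{-1}(I-W)^{-\mathrm T}.$$

A subscript $0$ denotes true values. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the corresponding $L_2(\mu)$ norm, and put
$$d(W,f)=\|\Lambda-\Lambda_0\|_2 .$$
The Kullback–Leibler divergence rate from the true process is of order $d^2$.

### 2.1 Depths, free pairs and orders

Let $W_0$ be acyclic, and write $j\to i$ if $w_{0,ij}\ne0$. Call $i$ and $j$ *tied*, written $i\sim j$, if $f_{0,i}=f_{0,j}$ almost everywhere. For independent observations, all nodes are tied.

The *depth* $\ell(j)\ge1$ is the largest number of nodes on a directed path that starts at $j$ and uses only nodes tied to $j$. For each $j$ with $\ell(j)\ge2$, choose a tied child $j^+$ of depth $\ell(j)-1$.

A pair of distinct tied nodes is *free* if it is not one of the pairs $\{j,j^+\}$. The *order* of a free pair $\{i,j\}$ is $\min\{\ell(i),\ell(j)\}$. List these orders decreasingly and append zeros to obtain
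$$k_1\ge k_2\ge\dots\ge k_N=0 .$$

The list does not depend on the choice of children. Indeed, if a tie class has $n_k$ nodes of depth at least $k\ge1$, then it has
$$\binom{n_k}{2}-n_{k+1}\tag{1}$$
free pairs of order at least $k$. The associated rates are
$$\epsilon_a=T^{-1/2^{k_a+1}},\qquad a=1,\dots,N,$$
so that $\epsilon_1\ge\dots\ge\epsilon_N=T^{-1/2}$. By convention, $\epsilon_{-1}=\epsilon_0=\epsilon_1$.

## 3 Likelihood, prior distributions and immersion maps

### 3.1 Likelihood

Let $\omega_t=2\pi t/T$, and let $J_T(\omega)=T^{-1}\sum_{u,v=1}^TY_uY_v^{\mathrm T}e^{-\mathrm i(u-v)\omega}$ be the periodogram. The Whittle log-likelihood is
$$-\frac12\sum_{t=1}^T\big[\log\det\Lambda(\omega_t)+\operatorname{tr}\{\Lambda(\omega_t)^{-1}J_T(\omega_t)\}\big].$$
We write $\mathcal L_T(W,f)$ for the Whittle likelihood divided by its value at the truth, and $\Pi(\cdot\mid Y)$ for the resulting posterior. For white noise the likelihood is exact.

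### 3.2 Prior distributions

We consider two priors on $\mathcal W$.

- **Diffuse prior.** It has a Lebesgue density that is continuous and positive at $W_0$.
- **Horseshoe prior.** As in RRG, the scales $\tau$ and $\lambda_{ij}$ are independent standard half-Cauchy variables. Given the scales, $w_{ij}\sim\mathrm N(0,\sigma_{ij}^2\lambda_{ij}^2\tau^2)$ independently, with fixed $\sigma_{ij}>0$. The joint law is conditioned on $W\in\mathcal W$.

### 3.3 Immersion maps

The *least-squares immersion* sends $W$ to a minimizer $W^*$, over zero-diagonal $\beta$, of
$$\frac1T\sum_{t=1}^T\|(W-\beta)Y_t\|^2+\sum_{i,j}\zeta_{ij}|\beta_{ij}|+P(\beta).\tag{2}$$
Here $0\le\zeta_{ij}\le\zeta$, and $P$ takes values in $[0,\infty]$ and vanishes on acyclic matrices. Both penalties may depend on the data. RRG take $P=\alpha h+\rho h^2/2$, where $h$ is the acyclicity function of Zheng et al. (2018). A hard acyclicity constraint is also covered.

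The *covariance immersion* sends $W$ to a minimizer $W^\dagger$, over acyclic $\beta$, of
$$\operatorname{tr}\{(I-\beta)\Sigma_W(I-\beta)^{\mathrm T}\}.\tag{3}$$
Since $\det(I-\beta)=1$, this is the Kullback–Leibler projection of $\mathrm N(0,\Sigma_W)$ on the acyclic models.

## 4 Posterior contraction

**Conditions on the true distribution.**

- **(A1)** $W_0$ is acyclic, lies in the interior of $\mathcal W$, and has $s$ nonzero entries. Also $f_0\in\mathcal F$.
- **(A2)** The dimension $p$ and the pair $(W_0,f_0)$ are fixed as $T\to\infty$.

**Conditions on the prior for the spectra.**

- **(P1)** $f$ is independent of $W$ and lies in $\mathcal F$. Its components, and those of $f_0$, belong to a fixed finite-dimensional space of Lipschitz functions.
- **(P2)** The function $\pi_f(\eta)=\Pi(\|f-f_0\|_2\le\eta)$ satisfies $0<\pi_f(2\eta)\le C\pi_f(\eta)$ for all $\eta>0$.

These conditions allow known spectra. They also allow a B-spline model of fixed dimension containing $f_0$, with prior density bounded above and below near $f_0$. Unless stated otherwise, constants may depend on the truth, the parameter space and the prior.

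**Theorem 1 (Normal form).** *Under (A1), there are smooth coordinates $\xi_1,\dots,\xi_N$ on a neighborhood $U$ of $W_0$, vanishing at $W_0$, with the following property. Put*
$$\psi(W)=\sum_{a=1}^N|\xi_a(W)|^{2^{k_a}}\ \text{ on }U,\qquad \psi(W)=1\ \text{ off }U .$$
*Then, uniformly on $\mathcal W\times\mathcal F$,*
$$d(W,f)\asymp\|f-f_0\|_2+\psi(W).$$

No genericity is assumed. The exponents depend only on the graph and the ties, and never on the values of the nonzero weights.

**Corollary 1.**

*(i) Under (A1), as $\eta\to0$,*
$$\sup\{\|W-W_0\|:d(W,f)\le\eta\}\asymp\eta^{1/2^{k_1}}.$$

*(ii) Fix $p$. Over $\mathcal W\times\mathcal F$, consider testing that $W$ is acyclic against the alternative that it is at distance at least $\delta_T$ from every acyclic matrix. Uniformly consistent tests exist if and only if $\delta_TT^{1/2^p}\to\infty$.*

By (i), any posterior that contracts at rate $\eta_T$ in $d$ contracts at rate $\eta_T^{1/2^{k_1}}$ for $W$. This includes nonparametric spectral priors. A worst-case bound need not describe typical posterior draws, but for diffuse priors this one does.

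**Theorem 2 (Diffuse prior).** *Assume (A1)–(A2) and (P1)–(P2). For a diffuse prior and every $m_T\to\infty$,*
$$\Pi\big(\epsilon_1/m_T\le\|W-W_0\|\le m_T\epsilon_1\mid Y\big)\to1$$
*in true probability. If the spectra are known, then also*
$$\log\int\mathcal L_T\,d\Pi=-\Big(\sum_{a=1}^N2^{-k_a-1}\Big)\log T+O_P(1).$$

The sum in the last display is the learning coefficient in the sense of Watanabe (2009).

**Theorem 3 (Horseshoe prior).** *Assume (A1)–(A2) and (P1)–(P2), and let*
$$q=p(p-1)-2s-1 .$$
*For the horseshoe prior there is a constant $C$ such that:*

*(i) with true probability tending to one,*
$$\epsilon_q(\log T)^{-C}\le \mathrm E\big(\|W-W_0\|\mid Y\big)\le\epsilon_q(\log T)^{C};$$

*(ii) in true probability,*
$$\Pi\big(\epsilon_{q+1}(\log T)^{-C}\le\|W-W_0\|\le\epsilon_q(\log T)^{C}\mid Y\big)\to1 .$$

For a complete DAG, $q=-1$ and the horseshoe has the same exponent as a diffuse prior. Each missing edge increases the index $q$ by two.

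If all nodes are tied, $p\ge3$, and the graph has $n_{\rm sink}$ childless nodes, then there are $\binom p2-p+n_{\rm sink}$ free pairs. The posterior expected error is therefore $T^{-1/2}$, up to logarithms, if and only if
$$2s\le\binom{p+1}{2}-n_{\rm sink}-2 .$$
The threshold is at roughly half of the possible edges.

**Theorem 4 (Immersions).** *Assume (A1)–(A2).*

*(i) With true probability tending to one, for all $W\in\mathcal W$ and all minimizers of (2),*
$$c\|W-W_0\|-C\{\psi(W)+\zeta\}\le\|W^*-W_0\|\le C\{\|W-W_0\|+\zeta\}.$$
*The positive constants $c,C$ do not depend on the penalties.*

*(ii) For all $W\in\mathcal W$ and all minimizers of (3),*
$$\|W^\dagger-W_0\|\lesssim\|\Sigma_W-\Sigma_0\|\lesssim\psi(W).$$

*(iii) Under (P1)–(P2) and either prior, $\Pi(\psi(W)>T^{-1/2}\log T\mid Y)=O_P(T^{-K})$ for every $K$.*

Thus every lower bound on the error in Theorems 2 and 3 that is of larger order than $\zeta+T^{-1/2}\log T$ also holds for $W^*$. In contrast, $W^\dagger$ contracts at rate $T^{-1/2}\log T$ at every DAG. The reason is that the slow directions are approximate rotations of the error vector. Least squares discards only one triangular half of such a rotation, while the covariance matrix is nearly unaffected by it.

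## 5 Examples

In this section all error series are white noise.

### 5.1 A collider

For $1\to3\leftarrow2$, the depths are $2,2,1$. The only free pair is $\{1,2\}$, and it has order $2$. By Theorem 1 there is a curve of matrices $W\to W_0$ along which
$$\|W-W_0\|\asymp\|\Sigma_W^{-1}-\Sigma_0^{-1}\|^{1/4}.$$
This contradicts Lemma 2 of RRG. Their proof passes from $|1-\tilde P_{22}|\lesssim\sqrt\eta$ to $\sum_{j\ne2}\tilde P_{2j}^2\lesssim\eta$ for an orthogonal matrix $\tilde P$, where only the bound $\sqrt\eta$ follows. Their identifiability result is unaffected.

### 5.2 Graphs with a path through all nodes

Suppose that $p\ge3$ and the graph contains $1\to2\to\dots\to p$. By (1), exactly $\binom{p-k}2$ orders are at least $k$, for $1\le k\le p$. A diffuse prior thus has the exact rate $T^{-1/2^{p-1}}$, whatever other edges are present. For $p=6$ the results are as follows, with logarithms omitted.

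| Number of edges | 5–9 | 10–11 | 12 | 13 | 14–15 |
|---|---|---|---|---|---|
| Diffuse prior, contraction rate | $T^{-1/32}$ | $T^{-1/32}$ | $T^{-1/32}$ | $T^{-1/32}$ | $T^{-1/32}$ |
| Horseshoe, expected error | $T^{-1/2}$ | $T^{-1/4}$ | $T^{-1/8}$ | $T^{-1/16}$ | $T^{-1/32}$ |
| Either prior, contraction rate of $W^\dagger$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |

For the complete DAG on four nodes, with $\zeta=O(T^{-1/4})$, the horseshoe immersion posterior of $W^*$ stays at distance $T^{-1/8}$ from $W_0$, up to logarithms. Theorem 1(i) of RRG states a rate arbitrarily close to $T^{-1/4}$ for this truth. That conclusion therefore fails for spectral priors satisfying (P1)–(P2). Their own prior has a random number of splines, which our lower bound does not cover.

### 5.3 A chain that hides a feedback loop

The next result is nonasymptotic.

**Proposition 1.** *Let $p\ge3$. Let $W_0$ be the chain with $w_{0,21}=1/10$ and $w_{0,j+1,j}=1/2$ for $j\ge2$. There is a zero-diagonal $W$ with*
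$$\|W\|_{\rm op}<0.97,\qquad w_{12}=20/101,\qquad w_{21}<-0.09,$$
*such that*
$$\mathrm{KL}\{\mathrm N(0,\Sigma_W),\mathrm N(0,\Sigma_0)\}\le5^{-2^{p-1}}.$$

For $p=7$ and $T=10^{40}$, Pinsker's inequality bounds the total variation distance between the two laws of the sample by $0.01$.

## 6 Discussion

Known error variances identify a DAG among feedback models, but the Hölder exponent is halved with each added level of depth among nodes sharing a spectrum. Distinct spectra prevent this loss. So do sufficient sparsity under the horseshoe and the covariance immersion, provided the truth is acyclic. Corollary 1(ii) and Proposition 1 show how hard it can be to verify that proviso from Gaussian data.

The asymptotic results are for fixed $p$. The constants in Theorem 1 depend on the smallest edge weight and on the gaps between distinct spectra. The posterior lower bounds require a finite-dimensional spectral prior. When $\epsilon_q\ne\epsilon_{q+1}$, Theorem 3 determines the expected error but only brackets the error of a typical draw.

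## Appendix

Relabel the nodes so that $W_0$ is strictly lower triangular. Put
$$L=I-W_0,\qquad A=(I-W)L^{-1},\qquad X=A-I,\qquad R=AA^{\mathrm T}-I .$$
Then $XL=W_0-W$ and $R=(I-W)(\Sigma_0-\Sigma_W)(I-W)^{\mathrm T}$. Hence $\|X\|\asymp\|W-W_0\|$ and $\|R\|\asymp\|\Sigma_W-\Sigma_0\|$.

Let $r_j$ be the Euclidean norm of row $j$ of $X$. The zero diagonal of $XL$ and the identity $R=X+X^{\mathrm T}+XX^{\mathrm T}$ give
$$X_{jj}=\sum_{i:\,j\to i}w_{0,ij}X_{ji},\qquad R_{jj}=r_j^2+2\sum_{i:\,j\to i}w_{0,ij}X_{ji},\tag{4}$$
$$X_{ij}+X_{ji}=R_{ij}-\sum_mX_{im}X_{jm}.\tag{5}$$
The last sum is at most $r_ir_j$ in absolute value, and $X$ is bounded. Therefore
$$|X_{ij}|\lesssim|R_{ij}|+\min(r_i,r_j),\qquad i\ne j.\tag{6}$$

**Lemma 1 (Uniform identifiability).** *We have $\|W-W_0\|\lesssim\|\Sigma_W-\Sigma_0\|^{1/2^{p-1}}$. The bound is uniform over $W$ and acyclic $W_0$ in any compact set of zero-diagonal matrices on which $I-W$ is invertible.*

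*Proof.* Let $\eta=\|R\|$. By compactness we may assume $\eta\le1$. By (4) and (6), $r_j^2\lesssim\eta+\sum_{i>j}r_i$. Downward induction gives $r_j\lesssim\eta^{1/2^{p-j+1}}$, which proves the required bound for rows $2,\dots,p$. It follows for the off-diagonal entries of row 1 by (6), and then for $X_{11}$ by (4). The constants involve only $p$ and norm bounds on $I-W$, $L$ and their inverses. ∎

Define
$$\gamma=\max_{i\not\sim j}|X_{ij}|,\qquad \Delta=\|R\|+\gamma,$$
with $\gamma=0$ if all nodes are tied.

**Lemma 2 (Separating the spectra).** *For $W$ near $W_0$ and all $f\in\mathcal F$, we have $d(W,f)\asymp\|f-f_0\|_2+\Delta$.*

*Proof.* Let $F=\operatorname{Diag}(f)$ and
$$E=(I-W)(\Lambda-\Lambda_0)(I-W)^{\mathrm T}=F-AF_0A^{\mathrm T}.$$
Then $\|E\|_2\asymp d$. Since $\int E\,d\mu=-R$, we have $\|R\|\lesssim d$. Next,
$$FA-AF_0=EA+AF_0(A^{\mathrm T}A-I),\qquad \|A^{\mathrm T}A-I\|=\|R\|.$$
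Taking entries gives $|A_{ij}|\,\|f_i-f_{0,j}\|_2\lesssim d$ for all $i,j$. Near $W_0$ we have $A_{ii}\ge1/2$, so $\|f-f_0\|_2\lesssim d$. Consequently $|A_{ij}|\,\|f_{0,i}-f_{0,j}\|_2\lesssim d$, and so $\gamma\lesssim d$.

The reverse inequality follows from $E=(F-F_0)-F_0R+(F_0A-AF_0)A^{\mathrm T}$. ∎

**Lemma 3 (Coordinates).** *The following $N$ functions are smooth coordinates near $W_0$:*

- *$R_{ij}$ for $i<j$;*
- *$X_{ij}$ for $i<j$ with $i\not\sim j$;*
- *$R_{jj}$ for $\ell(j)\ge2$;*
- *$X_{ij}$ for $i<j$ with $\{i,j\}$ free.*

*Give the first three families order zero, and each function in the last family the order of its pair. List them as $\xi_1,\dots,\xi_N$ by decreasing order. Then, near $W_0$,*
$$\Delta\asymp\psi=\sum_a|\xi_a|^{2^{k_a}}.$$

*Proof.* The first family has $\binom p2$ members, as do the other three together. Let $\dot W$ be a direction in which all their derivatives at $W_0$ vanish. By the second and fourth families, the only entries of $\dot X$ above the diagonal that can be nonzero are the $\dot X_{jj^+}$. By (4), $0=\dot R_{jj}=2w_{0,j^+j}\dot X_{jj^+}$, so these vanish too. The entries below the diagonal vanish because $\dot R_{ij}=\dot X_{ij}+\dot X_{ji}$, and the diagonal vanishes by (4). Thus $\dot W=0$, and the inverse function theorem applies.

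We now work in a neighborhood where $\Delta\le1$, $\psi\le1$ and $\|X\|\le\kappa$. The implied constants below do not depend on $\kappa$, which we take small enough for the finitely many absorptions made.

*Step 1: $\psi\lesssim\Delta$.* By (4) and (6),
$$r_j^2\lesssim\Delta+\sum_{i:\,j\to i,\ i\sim j}r_i .$$
Every tied child of $j$ has depth at most $\ell(j)-1$. Induction on depth therefore gives $r_j\lesssim\Delta^{1/2^{\ell(j)}}$. By (6), a free pair of order $k$ satisfies $|X_{ij}|\lesssim\Delta^{1/2^k}$. The coordinates of order zero are at most $\Delta$ in absolute value.

*Step 2: $\gamma\lesssim\psi$.* Let $i<j$ and $i\not\sim j$. No node $m$ is tied to both, so each product in (5) is at most $\kappa\gamma$ in absolute value. Also $|X_{ij}|\le\psi$ and $|R_{ij}|\le\psi$. Hence $\gamma\le2\psi+p\kappa\gamma$, and the last term can be absorbed.

*Step 3: bounds on the rows.* For $i\ne j$, let $u_{ij}$ be the absolute value of whichever of $X_{ij},X_{ji}$ lies above the diagonal. By (5), $|X_{ji}|\le u_{ij}+\psi+\kappa r_j$. Using (4) for $X_{jj}$ and absorbing $\kappa r_j$, we get
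$$r_j\lesssim\psi+\sum_{i\ne j}u_{ij}.\tag{7}$$
Let $v_j=|X_{jj^+}|$, with $v_j=0$ if $\ell(j)=1$. Let $t_j=\psi^{1/2^{\ell(j)}}$, so that $\psi\le t_j^2\le t_j$. We prove by downward induction on depth that
$$v_j\lesssim t_j^2,\qquad r_j\lesssim t_j.\tag{8}$$

Apart from $\{j,j^+\}$, the pairs $\{i,j\}$ in (7) are of three kinds.

- If $i\not\sim j$, then $u_{ij}\le\psi$.
- If the pair is free, its order is at most $\ell(j)$, so $u_{ij}\le t_j$.
- If $j=i^+$, then $\ell(i)=\ell(j)+1$, and $u_{ij}=v_i\lesssim t_i^2=t_j$ by induction. This case does not occur at the largest depth.

Thus $r_j\lesssim t_j+v_j$, which proves (8) when $\ell(j)=1$.

Suppose that $\ell(j)\ge2$, so that $|R_{jj}|\le\psi$. A child $i\ne j^+$ of $j$ is either not tied to $j$, or forms with $j$ a free pair of order at most $\ell(j)-1$. In both cases $|X_{ji}|\le t_j^2$. Solving the second identity in (4) for $X_{jj^+}$ gives
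$$v_j\lesssim t_j^2+r_j^2\lesssim t_j^2+v_j^2\le t_j^2+\kappa v_j .$$
Absorbing the last term proves (8).

*Step 4: $\|R\|\lesssim\psi$.* Up to symmetry, the only entries of $R$ that are not coordinates are the $R_{jj}$ with $\ell(j)=1$. Such a node has no tied child. By (4), (8) and Step 2, $|R_{jj}|\lesssim r_j^2+\gamma\lesssim\psi$. ∎

**Proof of Theorem 1.** Take $U$ so small that Lemmas 2 and 3 hold on it and $\xi$ is bi-Lipschitz there. These lemmas give the claim on $U$. Off $U$, Lemma 1 gives $d\ge\|\Sigma_W-\Sigma_0\|\gtrsim1$, and both sides of the claim are bounded. ∎

**Lemma 4 (Likelihood bounds).** *Assume (A1)–(A2) and (P1)–(P2), and put*
$$g_T(W)=\frac{1}{\pi_f(T^{-1/2})}\int\mathcal L_T(W,f)\,d\Pi(f).$$
*There are random variables $1\le K_T=O_P(1)$ such that, for large $T$ and all $W\in\mathcal W$,*
$$K_T^{-1}e^{-CT\psi(W)^2}\le g_T(W)\le K_Te^{-cT\psi(W)^2}.$$

*Proof.* With $G=\Lambda^{-1}-\Lambda_0^{-1}$,
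$$-2\log\mathcal L_T=\sum_t\big[\operatorname{tr}(\Lambda^{-1}\Lambda_0)-p-\log\det(\Lambda^{-1}\Lambda_0)\big](\omega_t)+\sum_t\operatorname{tr}\{G(J_T-\Lambda_0)\}(\omega_t).$$
The eigenvalues of $\Lambda$ and $\Lambda_0$ are bounded above and below. The first sum is therefore of order $\sum_t\|(\Lambda-\Lambda_0)(\omega_t)\|^2$. By (P1), the entries of $\Lambda-\Lambda_0$ lie in a fixed finite-dimensional space of continuous functions. Convergence of the Riemann sums for its Gram matrix shows that the first sum is of order $Td^2$, uniformly for large $T$.

All norms on that space are equivalent. Hence the periodic function $G=\Lambda^{-1}(\Lambda_0-\Lambda)\Lambda_0^{-1}$ has supremum and Lipschitz constant $O(d)$. Its Fourier coefficients thus satisfy $\sum_h(1+h^2)\|G_h\|^2\lesssim d^2$. Put
$$S_h=\sum_te^{\mathrm ih\omega_t}(J_T-\Lambda_0)(\omega_t).$$
The random part of $S_h$ is $\sum_vY_{v+h}Y_v^{\mathrm T}$, with indices modulo $T$. Each entry is a quadratic form whose matrix has squared Frobenius norm $T$, in a Gaussian vector whose covariance has bounded operator norm. Its variance is $O(T)$, uniformly in $h$. Also, $\mathrm EJ_T$ is the Fejér mean of the Lipschitz function $\Lambda_0$, so $\|\mathrm ES_h\|=O(\log T)$.

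It follows that $V_T^2=T^{-1}\sum_h\|S_h\|^2/(1+h^2)$ has bounded mean. By Cauchy–Schwarz, the second sum is at most $CV_T\sqrt T\,d$ in absolute value. Hence
$$e^{-CV_T^2-CTd^2}\le\mathcal L_T\le e^{CV_T^2-cTd^2}.$$
Summing over dyadic shells and using (P2) gives $\int e^{-aT\|f-f_0\|_2^2}\,d\Pi\asymp\pi_f(T^{-1/2})$ for each fixed $a>0$. Theorem 1 completes the proof. ∎

**Proof of Theorem 2.** The posterior of $W$ is proportional to $g_T\,d\Pi$. The complement of a small fixed neighborhood of $W_0$ contributes at most $K_Te^{-cT}$ to $\int g_T\,d\Pi$. Inside it, the prior density and the Jacobian of $\xi$ are bounded above and below. With $z_a=\xi_a/\epsilon_a$, we have
$$T\psi^2\asymp\sum_a|z_a|^{2^{k_a+1}}.$$
Lemma 4 therefore gives
$$K_T^{-1}\prod_a\epsilon_a\lesssim\int g_T\,d\Pi\lesssim K_T\prod_a\epsilon_a,\tag{9}$$
which proves the second assertion.

On the neighborhood, the posterior density of $z$ is at most $CK_T^2\exp(-c\sum_a|z_a|^{2^{k_a+1}})$. So, for any $m_T\to\infty$, the event $\{|z_1|\ge1/m_T,\ \max_a|z_a|\le m_T\}$ has posterior probability tending to one. The first assertion follows from
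$$\epsilon_1|z_1|\lesssim\|W-W_0\|\lesssim\epsilon_1\max_a|z_a|.\qquad∎$$

For the horseshoe, write $x\lessapprox y$ if $x\lesssim y(\log T)^C$ for some constant $C$. Let $e$ range over the off-diagonal positions. Define a measure on $\mathcal W\times[T^{-N-1},\infty)$ by
$$d\nu=\frac{\tau}{1+\tau^2}\prod_e\frac{\tau}{\tau^2+w_e^2}\;dW\,\frac{d\tau}{\tau}.$$
Sets of matrices are identified with their products with the range of $\tau$. Put
$$M=\prod_{a>\max(q,0)}\epsilon_a,\qquad B_T=\{\psi\le T^{-1/2}\log T\},$$
$$\mathcal G_T=\{|\xi_a|\le\min(\epsilon_a,\epsilon_q)\text{ for all }a,\ \ |\xi_1|\ge\epsilon_q/2\}.$$
For large $T$, we have $|\xi_a|\le\epsilon_a\log T$ on $B_T$. On $\mathcal G_T$, we have $\psi\le NT^{-1/2}$ and $\|W-W_0\|\asymp\epsilon_q$.

**Lemma 5 (Prior mass).** *For large $T$,*

*(a) $\nu(\mathcal G_T)\gtrsim M$;*

*(b) $\nu(B_T)\lessapprox M$ and $\int_{B_T}\|W-W_0\|\,d\nu\lessapprox\epsilon_qM$;*

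*(c) $\nu(B_T\cap\{\|W-W_0\|\le r\})\lessapprox rM/\epsilon_{q+1}$, uniformly in $0<r\le\epsilon_{q+1}$.*

*Proof.* Let $\mathcal Z$ be the set of the $n=N-s$ off-diagonal positions where $W_0$ vanishes, so that $q=n-s-1$. Near $W_0$, the other $s$ entries are bounded away from zero. The density of $\nu$ with respect to $dW\,d\tau/\tau$ is therefore of order
$$\tau^{s+1}\prod_{e\in\mathcal Z}\frac{\tau}{\tau^2+w_e^2}\quad(\tau\le1),\qquad\qquad\tau^{-N-1}\quad(\tau\ge1).\tag{10}$$
Both expressions are at most $\tau^{-q}$. The coordinates $\xi$ also give, for $0\le m\le N$,
$$\operatorname{vol}(B_T\cap\{\|W-W_0\|\le r\})\lessapprox r^m\prod_{a>m}\epsilon_a.\tag{11}$$

If $q=-1$, integrating (10) in $\tau$ shows that the marginal density of $W$ is of order one near $W_0$. Then (a) follows from $\operatorname{vol}(\mathcal G_T)\asymp M$. Parts (b) and (c) follow from (11) with $m=0$ and $m=1$, and from $\|W-W_0\|\lessapprox\epsilon_1$ on $B_T$. Since $q$ is odd, we may now assume $q\ge1$.

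*Step 1: the lower bound.* The volume of $\mathcal G_T$ is of order $\epsilon_q^qM$. For $W\in\mathcal G_T$ and $\epsilon_q\le\tau\le2\epsilon_q$, the density (10) is of order $\epsilon_q^{-q}$. This proves (a).

*Step 2: mixed coordinates.* If $\dot W$ is supported on the edges of $W_0$, then $\dot X=-\dot WL^{-1}$ is strictly lower triangular. The derivatives $\dot R_{ij}=\dot X_{ji}$, $i<j$, then determine $\dot W$. Such directions form a space of dimension $s$, so some $s$ of these derivatives already determine $\dot W$. The corresponding coordinates have order zero, and we list them last.

Then $((w_e)_{e\in\mathcal Z},\xi_{n+1},\dots,\xi_N)$ is a coordinate system at $W_0$. With $w_*=\max_{e\in\mathcal Z}|w_e|$, it follows that near $W_0$
$$\|W-W_0\|\lesssim w_*+\psi.\tag{12}$$
For $0\le m\le n$, the common kernel of the differentials of $\xi_{m+1},\dots,\xi_N$ has dimension $m$, and $\dot W\mapsto(\dot w_e)_{e\in\mathcal Z}$ is injective on it. Hence there is a set $\mathcal Z_m\subset\mathcal Z$ of size $m$ such that $((w_e)_{e\in\mathcal Z_m},\xi_{m+1},\dots,\xi_N)$ is also a coordinate system at $W_0$.

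*Step 3: the basic integral.* For $T^{-N-1}\le\tau\le1$, the density (10) is at most a constant times
$$\frac{\tau}{\tau+w_*}\,\phi_\tau(W),\qquad\text{where}\quad\phi_\tau(W)=\tau^{s+1}\prod_{e\in\mathcal Z}\frac1{\tau+|w_e|}.$$
Integrate $\phi_\tau$ over $B_T$ in the coordinates associated with $\mathcal Z_m$. Each factor with $e\in\mathcal Z_m$ integrates to $O(\log T)$. Each of the other $n-m$ factors is at most $1/\tau$. Therefore
$$\int_{B_T}\phi_\tau\,dW\lessapprox\tau^{m-q}\prod_{a>m}\epsilon_a .$$
The choices $m=q-1,\,q,\,q+1$ all lie in $[0,n]$. They give
$$\int_{B_T}\phi_\tau\,dW\lessapprox M\min\Big(\frac{\epsilon_q}{\tau},\ 1,\ \frac{\tau}{\epsilon_{q+1}}\Big).\tag{13}$$

*Step 4: the upper bounds.* The range $\tau\ge1$ contributes $\lessapprox\prod_a\epsilon_a\le\epsilon_qM$ to both quantities in (b). The range $T^{-N-1}\le\tau\le1$ has $d\tau/\tau$-measure $O(\log T)$, so the middle bound in (13) gives $\nu(B_T)\lessapprox M$. Since $w_*\tau/(\tau+w_*)\le\tau$, the first bound in (13) gives $\int_{B_T}w_*\,d\nu\lessapprox\epsilon_qM$. Together with (12) and $\psi\le\epsilon_q\log T$ on $B_T$, this proves (b).

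For (c), the last bound in (13) handles $\tau\le r$. For $\tau\ge r$, the density bound $\tau^{-q}$ integrates to $O(r^{-q})$. Multiplying by (11) with $m=q+1$ gives $rM/\epsilon_{q+1}$. ∎

**Proof of Theorem 3.** By Theorem 1 of Carvalho et al. (2010), the horseshoe density with unit global scale lies between $\frac K2\log(1+4/x^2)$ and $K\log(1+2/x^2)$, where $K=(2\pi^3)^{-1/2}$. Before conditioning on $\mathcal W$, the density of $w_e$ given $\tau$ is thus of order $\tau^{-1}\log(1+\tau^2/w_e^2)$.

Since $\log(1+y)\ge y/(1+y)$, the joint prior of $(W,\tau)$ satisfies $\Pi\gtrsim\nu$. On the set
$$H_T=\{\tau\ge T^{-N-1},\ \min_e|w_e|\ge\tau T^{-N-1}\},$$
we also have $\Pi\lessapprox\nu$. Moreover $\Pi(H_T^c)\lessapprox T^{-N-1}$.

Work on the event $K_T\le\log T$, whose probability tends to one. By Lemma 4, $g_T\gtrapprox1$ on $\mathcal G_T$ and $g_T\lessapprox1$ everywhere. The complement of $B_T\cap H_T$ contributes
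$$\lessapprox e^{-c(\log T)^2}+T^{-N-1}$$
to $\int g_T\,d\Pi$. This is smaller by a power of $T$ than $\epsilon_qM\ge T^{-(N+1)/2}$. Lemma 5(a) and (b) now give
$$M\lessapprox\int g_T\,d\Pi\lessapprox M,\qquad \epsilon_qM\lessapprox\int\|W-W_0\|\,g_T\,d\Pi\lessapprox\epsilon_qM.\tag{14}$$
Taking the ratio proves (i). Markov's inequality gives the upper bound in (ii). Lemma 5(c), with $r=\epsilon_{q+1}(\log T)^{-C}$ and $C$ large, gives the lower bound. ∎

**Proof of Theorem 4.** (i) Let $\hat\Sigma=T^{-1}\sum_tY_tY_t^{\mathrm T}$ and $\|V\|_T^2=\operatorname{tr}(V\hat\Sigma V^{\mathrm T})$. The variance bound in the proof of Lemma 4 uses only bounded spectra, and it gives $\hat\Sigma\to\Sigma_0$ in probability. So, with probability tending to one,
$$0.99\|VL^{-1}\|\le\|V\|_T\le1.01\|VL^{-1}\|\quad\text{for all }V.$$
Put $x=\|W-W_0\|_T$ and $y=\|W^*-W_0\|_T$. Comparing $W^*$ with $W_0$ in (2) gives $(x-y)^2\le x^2+C\zeta y$. Hence $y\le2x+C\zeta$, which is the upper bound.

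Outside any fixed neighborhood of $W_0$ we have $\psi\gtrsim1$, and the lower bound is trivial. So assume that $\|X\|\le0.02$. Let $X^-$ be the strictly lower triangular part of $X$, and put $\tilde\beta=W_0-X^-L$. This matrix is strictly lower triangular, and $\|\tilde\beta-W_0\|\lesssim x$.

The symmetric part of $X$ is $(R-XX^{\mathrm T})/2$. Deleting the lower triangle of the skew-symmetric part divides its norm by $\sqrt2$. Thus
$$\|(W-\tilde\beta)L^{-1}\|=\|X-X^-\|\le\frac{\|X\|}{\sqrt2}+\frac{\|R\|+\|X\|^2}{2},$$
and so $\|W-\tilde\beta\|_T\le\frac34x+C\psi$. Comparing $W^*$ with $\tilde\beta$ in (2) gives
$$(x-y)^2\le\big(\tfrac34x+C\psi\big)^2+C\zeta(x+y).$$
If $y\ge x$, there is nothing to prove. Otherwise,
$$x-y\le\tfrac34x+C\psi+\sqrt{2C\zeta x}\le\tfrac78x+C\psi+4C\zeta,$$
which is the lower bound.

(ii) Fix an ordering $o$ of the nodes and a positive definite $\Sigma$. Among matrices compatible with $o$, the minimizer $\beta_o(\Sigma)$ of $\operatorname{tr}\{(I-\beta)\Sigma(I-\beta)^{\mathrm T}\}$ regresses each variable on its predecessors. It is a smooth function of $\Sigma$. The minimum value $v_o(\Sigma)$ is the sum of the residual variances, whose product is $\det\Sigma$.

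Since $\det\Sigma_0=1$, the arithmetic–geometric mean inequality gives $v_o(\Sigma_0)\ge p$, and the true ordering attains $p$. If $v_o(\Sigma_0)=p$, the residuals are uncorrelated with unit variances. Then $\beta_o(\Sigma_0)$ has covariance $\Sigma_0$, so it equals $W_0$ by Lemma 1.

There are finitely many orderings. For $\Sigma_W$ near $\Sigma_0$, every optimal ordering therefore has $v_o(\Sigma_0)=p$, and smoothness gives $\|W^\dagger-W_0\|\lesssim\|\Sigma_W-\Sigma_0\|$. Elsewhere this bound holds because $W^\dagger$ is bounded on $\mathcal W$. The second inequality follows from Theorem 1 with $f=f_0$.

(iii) By (9) or (14), $\int g_T\,d\Pi\ge T^{-N}$ with probability tending to one. Off $B_T$, Lemma 4 gives $g_T\le K_Te^{-c(\log T)^2}$. ∎

**Proof of Corollary 1.** (i) Near $W_0$,
$$\|W-W_0\|\asymp\max_a|\xi_a|\le\psi^{1/2^{k_1}},$$
which gives the upper bound. For the lower bound, take $f=f_0$ and the curve $W(t)$ with coordinates $(t,0,\dots,0)$, $t>0$. Along it, $\|W(t)-W_0\|\asymp t$ and $d\asymp t^{2^{k_1}}$.

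(ii) The variance bound used above gives $\mathrm E\|\hat\Sigma-\Sigma_W\|^2\lesssim1/T$, uniformly on $\mathcal W\times\mathcal F$. Under the alternative, Lemma 1 shows that $\Sigma_W$ is at distance at least $c\,\delta_T^{2^{p-1}}$ from $\{\Sigma_\beta:\beta\in\mathcal W\text{ acyclic}\}$. Reject when $\hat\Sigma$ is farther than half this distance from that set. By Chebyshev's inequality, the test is uniformly consistent if $\delta_TT^{1/2^p}\to\infty$.

Conversely, take white noise and the graph with edges $1\to3$, $2\to3$ and $3\to4\to\dots\to p$. For $p=2$, take the empty graph. Choose weights small enough for (A1). The pair $\{1,2\}$ is free, and $k_1=p-1\ge1$.

Let $\beta$ be an acyclic matrix nearest to $W(t)$. For small $t$, it lies in $\mathcal W$. It also minimizes (3) when $W=\beta$. Theorem 4(ii) therefore gives
$$\|\beta-W_0\|\lesssim\|\Sigma_\beta-\Sigma_0\|\lesssim\|\beta-W(t)\|+t^2 .$$
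Since $\|W(t)-W_0\|\asymp t$, the triangle inequality yields $\|\beta-W(t)\|\gtrsim t$ for small $t$.

The Kullback–Leibler divergence between the laws of the sample under $W(t)$ and $W_0$ is $O(Tt^{2^p})$. Suppose that $\delta_TT^{1/2^p}$ is bounded along a subsequence. Then $t=CT^{-1/2^p}$, with $C$ large, gives alternatives at bounded divergence from $W_0$. Along that subsequence, the sum of the error probabilities of any test stays bounded away from zero. ∎

**Proof of Proposition 1.** Let $Q_j$ be the identity matrix except for the block
$$\begin{pmatrix}c_j&-s_j\\ s_j&c_j\end{pmatrix},\qquad c_j=\sqrt{1-s_j^2},$$
in rows and columns $j,j+1$. Put $Q=Q_{p-1}\cdots Q_1$ and $c_0=c_p=1$. Then $Q$ has diagonal entries $c_{j-1}c_j$ and superdiagonal entries $-s_j$. Hence
$$(QL)_{jj}=c_{j-1}c_j+w_{0,j+1,j}\,s_j\quad(j<p),\qquad (QL)_{pp}=c_{p-1}.$$

We choose the $s_j$ so that the first $p-1$ of these equal one. Write $\delta_j=1-c_j$. Take $s_1=20/101$, so that $c_1=99/101$ and $\delta_1<0.02$. For $j\ge2$, put $\delta=\delta_{j-1}$ and consider
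$$x\mapsto(1-\delta)\sqrt{1-x^2}+x/2 .$$
This function is at most $1$ at $x=0$. At $x=3\delta$ it is at least $1+\delta/2-9\delta^2\ge1$. So it equals $1$ at some $s_j\in[0,3\delta]$. Then $\delta_j\le s_j^2\le9\delta_{j-1}^2$, and by induction
$$9\delta_j\le(0.18)^{2^{j-1}}.$$

Let $\Gamma=\operatorname{Diag}(1,\dots,1,1/c_{p-1})$ and $W=I-\Gamma QL$. This matrix has zero diagonal, and
$$w_{12}=s_1,\qquad w_{21}=-c_2(s_1-c_1/10)=-c_2/10<-0.09 .$$
Further,
$$\|I-\Gamma Q\|_{\rm op}\le\sum_j\sqrt{2\delta_j}+\frac{\delta_{p-1}}{1-\delta_{p-1}}<0.31 .$$
Since $W=W_0+(I-\Gamma Q)L$, we get $\|W\|_{\rm op}\le0.5+0.31\times1.5<0.97$.

Finally, $QLY_t$ is standard normal under $W_0$. Under $W$, the only change is that its last coordinate has variance $c_{p-1}^2$. The divergence is therefore
$$\tfrac12\big(c_{p-1}^2-1-2\log c_{p-1}\big)\le2\delta_{p-1}^2\le5^{-2^{p-1}}.\qquad∎$$
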